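# The Price of Forgetting in Adaptive Graph Signal Processing: Sharp Sampling Rates for Recursive Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper aims to determine how many samples the recursive least squares (RLS) algorithm needs in order to learn a bandlimited graph signal, to a prescribed accuracy, from randomly sampled vertices. The existing design of the sampling probabilities solves a convex program in which the random information matrix is replaced by its mean. We show that its solution can miss the target mean-square deviation by an arbitrarily large factor, even on three nodes. Then, we prove that an explicit leverage-score correction removes this failure for every graph, noise profile, and forgetting factor $\beta\in(0,1)$. For bandwidth $K$, the true minimum sampling rate lies at most $(1-\beta)K$ above the value of the convex program, and at most $\frac{1-\beta}{1+\beta}K$ below it. Both constants are optimal. Finally, we prove that approximating the true rate within a small constant times $(1-\beta)K$ is NP-hard.

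## I. Introduction

Measurements from sensor, power, and biological networks are often modeled as signals on a graph that lie in the span of a few Laplacian eigenvectors [2]. Such signals can be recovered from a subset of the vertices, possibly drawn at random [3], and adaptive filters can perform the recovery as the data arrive [4]. Di Lorenzo, Banelli, Isufi, Barbarossa, and Leus [1] introduced an RLS algorithm in which each node is sampled independently with its own probability. They choose the probabilities by minimizing the sampling rate subject to a bound on the mean-square deviation (MSD).

Their MSD expression rests on the ergodic approximation that is customary for RLS [5]: the exponentially weighted information matrix is replaced by its expectation. It agrees well with their simulations. However, minimizing the sampling rate encourages rarely sampled nodes, for which the approximation is least justified. This raises a question that appears not to have been studied. *Does the optimized design meet its target, and what sampling rate is really required?*

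Several lines of work are related. Rigorous analyses of RLS with forgetting, see, e.g., [6], [7], impose excitation or moment conditions, on which their constants depend. For Kalman filters with random observations, the expected Riccati iterate is bounded from above by a modified Riccati recursion [8], [9], and from below by inserting the mean information [10]. The value $1-\beta$ that appears below is the critical probability of [8] for a scalar system with gain $\beta^{-1/2}$. The Riccati iterate is not the RLS error covariance, though, and it can have infinite mean while the MSD is finite. Matrix concentration gives bounds that hold with high probability, at the cost of an oversampling factor logarithmic in the dimension [3], [11]. Closest in technique is volume sampling for A-optimal design [12]–[14], which rounds the same convex relaxation, but for a batch estimator with statistically dependent samples.

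We answer the question with the algorithm and the independent sampling model of [1] left unchanged. There are three contributions.

1. We bound the exact error covariance from both sides by the ergodic formula, evaluated at slightly different probabilities. In particular, multiplying the probability of *not* sampling node $i$ by $\beta^{\ell_i}$, where $\ell_i$ is its leverage score, turns the ergodic prediction into a guarantee.
2. We find the optimal constants in the gap between the true and the predicted sampling rates. One extra sample per unknown in each memory window of length $1/(1-\beta)$ always suffices, and no smaller constant does. The overhead is additive and contains no logarithm of the dimension.
3. We show that no polynomial-time method can reduce this uncertainty by more than a constant factor, unless P = NP.

Section II recalls the model. Section III studies the mean-square performance, and Section IV the sampling design. Section V gives examples, and Section VI concludes. The proofs are in the appendices.

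## II. Background on RLS Estimation of Graph Signals

Consider a weighted undirected graph with $N$ nodes. Let $U\in\mathbb C^{N\times K}$ collect the orthonormal Laplacian eigenvectors indexed by a frequency set $\mathcal F$, with $K=|\mathcal F|$, and let $u_i^H$ be the $i$-th row of $U$.

*Assumption 1 (Bandlimited):* The unknown signal is $x^o=Us^o$, with $s^o\in\mathbb C^K$ fixed.

At time $n$, node $i$ reports $y_i[n]=d_i[n](x_i^o+v_i[n])$.

*Assumption 2 (Independence):* All the variables $d_i[n]$ and $v_i[n]$ are independent. The variable $d_i[n]$ is Bernoulli with mean $p_i$, and $v_i[n]$ has zero mean and variance $\sigma_i^2>0$.

Put $a_i=u_i/\sigma_i$ and $M(p)=\sum_ip_ia_ia_i^H$. A *design* is a vector $p\in[0,1]^N$ with $M(p)\succ0$, which is the reconstruction condition of [1]. Starting from $\Psi[0]=\Pi\succ0$ and a fixed $\psi[0]$, RLS on graphs [1, Algorithm 5] computes

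$$
\Psi[n]=\beta\Psi[n-1]+\sum_id_i[n]a_ia_i^H,\qquad
\psi[n]=\beta\psi[n-1]+\sum_i\frac{y_i[n]}{\sigma_i}a_i,
$$

and outputs $\hat x[n]=U\hat s[n]$, where $\hat s[n]=\Psi[n]^{-1}\psi[n]$. Throughout, $0<\beta<1$, and

$$
c=\frac{1-\beta}{1+\beta},\qquad \lambda=\ln\frac1\beta\ \ge\ 2c .
$$

The true steady-state performance is

$$
\Sigma(p)=\lim_{n\to\infty}\mathbb E\,(\hat s[n]-s^o)(\hat s[n]-s^o)^H,\qquad \mathrm{MSD}(p)=\operatorname{Tr}\Sigma(p).
$$

The ergodic approximation [1, Theorem 2] predicts

$$
\overline\Sigma(p)=c\,M(p)^{-1},\qquad \overline{\mathrm{MSD}}(p)=\operatorname{Tr}\overline\Sigma(p).\tag{1}
$$

Finally, the *leverage scores* of a design are $\ell_i=p_ia_i^HM(p)^{-1}a_i$. They lie in $[0,1]$ and sum to $K$. For a set $\mathcal B$ of $K$ nodes, let $A_{\mathcal B}$ have columns $a_i$, $i\in\mathcal B$. By the Cauchy–Binet formula,

$$
\pi(\mathcal B)=\frac{|\det A_{\mathcal B}|^2\prod_{i\in\mathcal B}p_i}{\det M(p)}\tag{2}
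$$

is a probability distribution, known as volume sampling.

## III. Mean-Square Performance Without the Ergodic Approximation

### A. The Exact Steady State

Let $d_{i,l}$, $l\ge0$, be independent Bernoulli variables with mean $p_i$. The variable $d_{i,l}$ records whether node $i$ was sampled $l$ steps ago. Define

$$
w_i=\sum_{l\ge0}\beta^ld_{i,l},\qquad q_i=\sum_{l\ge0}\beta^{2l}d_{i,l},\qquad \Psi=M(w).
$$

Almost surely, $w_i>0$ whenever $p_i>0$, so $\Psi\succ0$. We also set

$$
\rho_i=q_i/w_i^2,\qquad g_i=w_i\Psi^{-1}a_i,\qquad Y_i=a_i^Hg_i,
$$

with $\rho_i=1$ if $w_i=0$. Expanding $w_i^2$ gives $q_i\le w_i^2\le(1+\frac{2\beta}{1-\beta})q_i$, and the $Y_i$ are the leverage scores for the random weights $w$. Therefore,

$$
c\le\rho_i\le1,\qquad 0\le Y_i\le1,\qquad \sum_iY_i=K,\qquad \sum_ig_ia_i^H=I.\tag{3}
$$

**Theorem 1.** *For every design $p$, the limit $\Sigma(p)$ exists, is finite, and equals*

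$$
\Sigma(p)=\mathbb E\sum_i\rho_i\,g_ig_i^H.\tag{4}
$$

*Moreover, $\Sigma(p)\preceq\frac1{1+\beta}\mathbb E\,\Psi^{-1}$ whenever this expectation is finite.*

*Proof.* See Appendix A. ∎

### B. From a Prediction to a Guarantee

A node that remains unsampled for a long time loses its weight. RLS may then discard an old, accurate measurement in favor of recent ones that carry very little information about the same component. The next result shows how little extra sampling compensates for this effect.

**Theorem 2.** *Let $p$ be a design, with leverage scores $\ell_i$ and distribution $\pi$.*

*(a) If $p'\in[0,1]^N$ satisfies*

$$
1-p_i'\le(1-p_i)\,\beta^{\ell_i}\quad\text{for all }i,\tag{5}
$$

*then $\Sigma(p')\preceq\overline\Sigma(p)$.*

*(b) Let $p_i^{\mathcal B}=1-\beta(1-p_i)$ for $i\in\mathcal B$, and $p_i^{\mathcal B}=p_i$ otherwise. Then*

$$
\sum_{\mathcal B}\pi(\mathcal B)\,\Sigma(p^{\mathcal B})\preceq\overline\Sigma(p).
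$$

*In particular, $\mathrm{MSD}(p^{\mathcal B})\le\overline{\mathrm{MSD}}(p)$ for some set $\mathcal B$ of $K$ nodes.*

*Proof.* See Appendix B. ∎

With equality in (5), the sampling rate grows by at most $\sum_i\lambda\ell_i=\lambda K$. In (b), it grows by at most $(1-\beta)K$. Neither cost depends on the graph, the noise, or the target.

### C. A Converse

The prediction (1) is not a lower bound either. For instance, when $N=K=1$ and $p\to0$, it diverges, whereas (4) never exceeds $\sigma_1^2$. It becomes a lower bound after a small shift of the probabilities.

**Theorem 3.** *For a design $p$, let $h_i=\mathbb EY_i$ and*

$$
p_i^+=p_i+c\min\{h_i,\,1-p_i\}.
$$

*Then $p^+$ is a design, $\mathbf 1^Tp^+\le\mathbf 1^Tp+cK$, and $\Sigma(p)\succeq\overline\Sigma(p^+)$.*

*Proof.* See Appendix C. ∎

Together, Theorems 2 and 3 tell when an uncorrected design can be trusted.

**Corollary 1.** *If $\varepsilon=\lambda\max_{i:p_i>0}\ell_i/p_i$ is smaller than one, then*

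$$
\frac{1-\varepsilon}{1-\varepsilon/2}\,\overline\Sigma(p)\preceq\Sigma(p)\preceq\frac1{1-\varepsilon}\,\overline\Sigma(p).
$$

*Proof.* See Appendix C. ∎

The condition holds on every graph if all the nonzero $p_i$ exceed $\lambda$. Section V shows that the threshold one cannot be raised.

## IV. Optimal Sampling Strategies

### A. The Minimum Sampling Rate

Given a target $\gamma$, we compare the following two problems over designs:

$$
\overline R(\gamma)=\min\{\mathbf 1^Tp:\ \overline{\mathrm{MSD}}(p)\le\gamma\},\tag{6}
$$

$$
R(\gamma)=\inf\{\mathbf 1^Tp:\ \mathrm{MSD}(p)\le\gamma\}.\tag{7}
$$

Problem (6) is the convex program of [1, Sec. IV-C], with upper bounds $p^{\max}=\mathbf 1$. Problem (7) is the one that it approximates. Since $\Sigma(\mathbf 1)=\overline\Sigma(\mathbf 1)$, Theorem 3 shows that both are feasible exactly when $\gamma\ge\overline{\mathrm{MSD}}(\mathbf 1)$.

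**Theorem 4.** *For every graph, frequency set, noise profile, and feasible target,*

$$
-\frac{1-\beta}{1+\beta}\,K\ \le\ R(\gamma)-\overline R(\gamma)\ \le\ (1-\beta)\,K.\tag{8}
$$

*Both constants are optimal for every $\beta$. More precisely:*

*(a) For every $K$, there is an instance with equality on the left.*

*(b) For every $K\ge2$, there is a sequence of instances, on connected graphs with $2K-1$ nodes and with $\mathcal F$ the $K$ lowest frequencies, along which*

$$
\liminf\,[R(\gamma)-\overline R(\gamma)]\ge(1-\beta)(K-1).
$$

*Along the same sequence, $\mathrm{MSD}(\bar p)/\gamma\to\infty$ for every choice of solutions $\bar p$ of (6).*

*Proof.* See Appendix D. ∎

Thus the *value* of (6) is always accurate to within $(1-\beta)K$, although its *solution* can be arbitrarily bad. Algorithm 1 repairs the solution. By Theorems 2 and 4, its output satisfies

$$
\mathrm{MSD}(p')\le\gamma,\qquad \mathbf 1^Tp'\le R(\gamma)+(\lambda+c)K .
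$$

It activates no new node, so the sparsity observed in [1] is preserved.

> **Algorithm 1: Sampling design with guaranteed MSD**
>
> S.1) Compute a solution $\bar p$ of (6).
>
> S.2) Compute $\ell_i=\bar p_ia_i^HM(\bar p)^{-1}a_i$ for all $i$.
>
> S.3) Sample node $i$ with probability $p_i'=1-(1-\bar p_i)\beta^{\ell_i}$.

To enforce $p'\le p^{\max}$, it suffices to impose $\bar p_i\le\max\{0,\,1-(1-p_i^{\max})/\beta\}$ in S.1. If that problem is feasible, the MSD guarantee is unchanged.

### B. Complexity of the Exact Design

One may hope that a better program than (6) would close the gap in (8). The next result limits the possible gain to a constant factor. An instance is specified by rational values of $a_i$, $\sigma_i^2$, and $\gamma$.

**Theorem 5.** *There is an absolute constant $\kappa>0$ such that, for every fixed $\beta\in(0,1)$, it is NP-hard to approximate $R(\gamma)$ within an additive error $\kappa(1-\beta)K$.*

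*Proof.* See Appendix E. ∎

## V. Numerical Examples

The values in this section follow from closed-form bounds and involve no simulation.

*1) The power network of [1]:* The IEEE 118-bus experiment uses $K=10$ and $\beta=0.95$. Whatever the noise and the feasible target, $\overline R-0.257\le R\le\overline R+0.5$. Algorithm 1 adds at most $0.513$ samples per time step over the whole network.

*2) A failure on three nodes:* Take the graph of Appendix D with $K=2$, $\beta=0.95$, $\delta=10^{-3}$, and $\eta=10^{-2}$, and the design $(1,1,10^{-3})$. The predicted MSD is at most $1.002\,c$. Inequality (15), with $T=535$, shows that the true MSD is at least $1463\,c$, which is more than 31 dB higher. Raising the total sampling rate from $2.001$ to $2.051$ according to (5) restores the predicted accuracy.

*3) Constant signals:* Let $K=1$ and $u_i=N^{-1/2}$. Nodes $1,\dots,m$ have unit noise variance. Node $0$ has $p_0=1$ and $\sigma_0^2=1/(m\beta^T)$, where $T$ is a large integer. Put $\omega=\prod_{i=1}^m(1-p_i)$. With probability $\omega^T$, none of the nodes $1,\dots,m$ was sampled in the last $T$ steps, and then $Y_0\ge1/2$. Since $|g_0|^2=N\sigma_0^2Y_0^2$, we obtain

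$$
\mathrm{MSD}(p)\ge\frac{cN}{4m}\Big(\frac\omega\beta\Big)^T,\qquad \overline{\mathrm{MSD}}(p)\le\frac{cN}{\sum_{i=1}^mp_i}.
$$

Given $\varepsilon_0>1$, choose $p_i=\lambda/(\varepsilon_0m)$ for $i\ge1$, with $m$ large enough that $\omega>\beta$. As $T\to\infty$, we have $\varepsilon\le\varepsilon_0$, while the ratio of true to predicted MSD diverges. Hence the threshold in Corollary 1 is sharp.

## VI. Conclusions

We have quantified the effect of the ergodic approximation on the sampling design for RLS on graphs. The convex program can return a design that misses its target by any factor, but a closed-form correction always repairs it. Its value differs from the true minimum sampling rate by at most one sample per unknown per memory window. The constants on both sides are optimal, and the order of the error cannot be improved in polynomial time unless P = NP.

As in the analysis of [1], the signal here is fixed and exactly bandlimited. Whether a similar correction controls tracking and aliasing errors remains open.

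## Appendix A: Proof of Theorem 1

*The limit.* Let a superscript $(n)$ denote the quantities of Section III-A with the sums restricted to $l<n$, and with $\Psi^{(n)}=M(w^{(n)})+\beta^n\Pi$. Reversing time and averaging over the noise, the second moment of $\hat s[n]-s^o$ equals

$$
\mathbb E\Big[\sum_i\rho_i^{(n)}g_i^{(n)}g_i^{(n)H}+b^{(n)}b^{(n)H}\Big],\qquad b^{(n)}=\beta^n(\Psi^{(n)})^{-1}(\psi[0]-\Pi s^o).
$$

These vectors are uniformly bounded, by a classical property of weighted least squares [18], [19], whose proof we recall. Append the columns of $\Pi^{1/2}$ to the list of the $a_j$, and let $G=\sum_j\omega_ja_ja_j^H$ be invertible, with $\omega_j\ge0$. Fix $i$ and a vector $z$, and let a tilde denote the replacement of $a_i$ by $a_i+z$. With $\omega_{\mathcal B}=\prod_{j\in\mathcal B}\omega_j$, the Cauchy–Binet formula gives

$$
1+\omega_iz^HG^{-1}a_i=\frac{\det(G+\omega_ia_iz^H)}{\det G}
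=\frac{\sum_{\mathcal B}\omega_{\mathcal B}\det A_{\mathcal B}\,\overline{\det\tilde A_{\mathcal B}}}{\sum_{\mathcal B}\omega_{\mathcal B}|\det A_{\mathcal B}|^2}.
$$

The right side is a convex combination of finitely many numbers that do not depend on the weights. This bounds both $g_i^{(n)}$ and $\beta^n(\Psi^{(n)})^{-1}$. Since $\Psi^{(n)}\to\Psi\succ0$ almost surely, dominated convergence proves (4).

*Reduction to one node.* Nodes with $p_i=0$ or $a_i=0$ contribute nothing, and we omit them. For any other node, let $\Psi_1$ be $\Psi$ with $w_i$ replaced by one, and put $\alpha=a_i^H\Psi_1^{-1}a_i\in(0,1]$. The Sherman–Morrison formula gives

$$
\Psi^{-1}a_i=\frac{\xi_i}{w_i+t_i},\qquad Y_i=\frac{w_i}{w_i+t_i},\tag{9}
$$

where $\xi_i=\Psi_1^{-1}a_i/\alpha$ and $t_i=(1-\alpha)/\alpha\ge0$ depend only on the other nodes.

Now drop the node index, fix $p\in(0,1]$ and $t\ge0$, and define

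$$
J(t)=\mathbb E\frac w{w+t},\qquad V(t)=\mathbb E\frac q{(w+t)^2}.
$$

Inserting a one at position $l$ of the sequence $(d_k)$ shows that the law of $w+t$, given $d_l=1$, is that of

$$
W_l=t+\sum_{k<l}\beta^kd_k+\beta^l+\beta\sum_{k\ge l}\beta^kd_k.\tag{10}
$$

We have $W_{l+1}-W_l=-(1-\beta)\beta^l(1-d_l)\le0$. Hence

$$
\Gamma_l=\mathbb E\frac{d_l}{(w+t)^2}=p\,\mathbb EW_l^{-2}
$$

is finite and nondecreasing in $l$. Setting $\Gamma_{-1}=0$, we obtain

$$
V(t)=\sum_l\frac{\beta^{2l}(\Gamma_l-\Gamma_{l-1})}{1-\beta^2}
\le\sum_l\frac{\beta^{l}(\Gamma_l-\Gamma_{l-1})}{1-\beta^2}
=\frac1{1+\beta}\,\mathbb E\frac w{(w+t)^2}.
$$

Apply this to each term of (4), conditionally on the other nodes. By (9),

$$
\Sigma(p)\preceq\frac1{1+\beta}\,\mathbb E\sum_iw_i\Psi^{-1}a_ia_i^H\Psi^{-1}=\frac1{1+\beta}\,\mathbb E\Psi^{-1}.\qquad∎
$$

## Appendix B: Proof of Theorem 2

The first step reweights the sampling law by a determinant, as in [12]–[14]. The other two steps show that the reweighted history can be embedded in a history that is independent over nodes and time.

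*Step 1: An exact identity.* Let $d=(d_{i,l})$ be a history with probabilities $p$. Independently, draw $\mathcal B\sim\pi$ and independent ages $\tau_i$, $i\in\mathcal B$, with $\Pr(\tau_i=l)=(1-\beta)\beta^l$. Obtain $d^\star$ from $d$ by setting the $K$ entries $(i,\tau_i)$ to one. We claim that

$$
\mathbb E\,\Psi(d^\star)^{-1}=(1-\beta)M(p)^{-1}.\tag{11}
$$

Indeed, by the Cauchy–Binet formula,

$$
\det\Psi(d)=\sum_{\mathcal B}|\det A_{\mathcal B}|^2\sum_{(l_i)_{i\in\mathcal B}}\ \prod_{i\in\mathcal B}\beta^{l_i}d_{i,l_i}.
$$

Inside an expectation, a factor $d_{i,l}$ sets that entry to one and contributes $p_i$. Thus, with $\overline\Psi=\mathbb E\Psi(d)=M(p)/(1-\beta)$, every nonnegative measurable function $f$ satisfies

$$
\mathbb E[f(d)\det\Psi(d)]=\det\overline\Psi\cdot\mathbb Ef(d^\star).
$$

Taking $f=z^H\Psi^{-1}z$ for all $z$ gives $\mathbb E\Psi(d^\star)^{-1}=\mathbb E[\operatorname{adj}\Psi(d)]/\det\overline\Psi$. Each entry of $\operatorname{adj}\Psi$ is affine in each of the independent variables $w_i$, because $w_i$ multiplies a rank-one matrix. Hence $\mathbb E\operatorname{adj}\Psi=\operatorname{adj}\overline\Psi$, which proves (11).

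*Step 2: Proof of (b).* Given $\mathcal B$, attach to each $i\in\mathcal B$ an independent Bernoulli sequence $(e_{i,l})_{l\ge0}$ with mean $1-\beta$. Put $e_{i,l}=0$ for $i\notin\mathcal B$. The position of the first one in each attached sequence has the law required of $\tau_i$, so we take it as $\tau_i$.

Then $d'=\max\{d,e\}\ge d^\star$ entrywise, and so $\Psi(d')^{-1}\preceq\Psi(d^\star)^{-1}$. Given $\mathcal B$, the history $d'$ has independent entries with probabilities $p^{\mathcal B}$. Apply Theorem 1 for each $\mathcal B$, average, and use (11).

*Step 3: Proof of (a).* We run the sequential sampler of [15], in its rejection form [16], [17], in continuous time. Put $b_i=\sqrt{p_i}\,M(p)^{-1/2}a_i$, so that $\sum_ib_ib_i^H=I$ and $\|b_i\|^2=\ell_i$. Give the nodes independent Poisson processes on $[0,\infty)$ with rates $\lambda\ell_i$, independent of $d$. Scan their points in increasing order. Accept a point of node $i$ with probability $\|Pb_i\|^2/\ell_i$, where $P$ projects onto the orthogonal complement of the vectors accepted so far.

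After $j$ acceptances, the total acceptance rate is $\lambda\sum_i\|Pb_i\|^2=\lambda(K-j)$, whichever nodes were accepted. The next accepted node is $i$ with probability $\|Pb_i\|^2/(K-j)$. Consequently, the acceptance times are independent of the sequence of accepted nodes, and they are distributed as the order statistics of $K$ independent exponential variables of rate $\lambda$.

By Gram–Schmidt orthogonalization, each ordering of a set $\mathcal B$ is accepted with probability

$$
|\det[b_i]_{i\in\mathcal B}|^2/K!=\pi(\mathcal B)/K!.
$$

Thus $\mathcal B\sim\pi$ and, given $\mathcal B$, the acceptance times of its nodes are independent exponential variables of rate $\lambda$. Their integer parts have the law required of the $\tau_i$.

Let $e_{i,l}$ indicate that the process of node $i$ has a point, accepted or not, in $[l,l+1)$. These variables are independent, with means $1-\beta^{\ell_i}$. Hence $d'=\max\{d,e\}\ge d^\star$ is an independent history whose probabilities satisfy (5) with equality. Further independent samples can only decrease $\Psi^{-1}$. By (11), for every $p'$ satisfying (5),

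$$
\mathbb E_{p'}\Psi^{-1}\preceq(1-\beta)M(p)^{-1}.\tag{12}
$$

Theorem 1 completes the proof. ∎

## Appendix C: Proofs of Theorem 3 and Corollary 1

**Lemma 1.** *For $p\in(0,1]$ and $t\ge0$, the quantities $J=J(t)$ and $V=V(t)$ of Appendix A satisfy*

$$
J^2\le\big(p/c+\min\{J,\,1-p\}\big)V.
$$

*Proof.* We first prove the bound with $1-p$. The function $(w+t)^{-2}$ decreases in each $d_k$, so $\mathbb E[d_ld_k(w+t)^{-2}]\le p\Gamma_l$ for $k\ne l$. Since $V=\sum_l\beta^{2l}\Gamma_l$,

$$
J^2\le\mathbb E\frac{w^2}{(w+t)^2}\le V+2p\sum_{l<k}\beta^{l+k}\Gamma_l
=\Big(1+\frac{2p\beta}{1-\beta}\Big)V=\Big(\frac pc+1-p\Big)V.
$$

For the bound with $J$, let $\phi_l=\beta^l/W_l$, which lies in $(0,1)$ almost surely. By (10),

$$
J=p\,\mathbb E\sum_l\phi_l,\qquad V=p\,\mathbb E\sum_l\phi_l^2.
$$

The sequence $W_l-\beta^l$ is nondecreasing. Hence the odds $\chi_l=\phi_l/(1-\phi_l)=\beta^l/(W_l-\beta^l)$ satisfy $\chi_{l+1}\le\beta\chi_l$ or, equivalently, $c(\chi_l+\chi_{l+1})\le\chi_l-\chi_{l+1}$. Let $\bar\chi=(\chi_l+\chi_{l+1})/2$. Concavity of $\chi/(1+\chi)$ and convexity of $1/(1+\chi)$ give

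$$
c(\phi_l+\phi_{l+1})\le\frac{2c\bar\chi}{1+\bar\chi}\le\frac{\chi_l-\chi_{l+1}}{1+\bar\chi}\le\int_{\chi_{l+1}}^{\chi_l}\frac{d\chi}{1+\chi}.
$$

Put $S_l=\sum_{k\ge l}\phi_k$. Summing from $l$ onward gives $c(S_l+S_{l+1})\le\ln(1+\chi_l)$, and therefore

$$
(1+cS_l)(1+cS_{l+1})\le1+\chi_l=\frac1{1-\phi_l}.
$$

For the convex function $F(S)=cS^2/(1+cS)$, it follows that

$$
F(S_l)-F(S_{l+1})=\phi_l\Big(1-\frac1{(1+cS_l)(1+cS_{l+1})}\Big)\le\phi_l^2.
$$

Thus $\sum_l\phi_l^2\ge F(S_0)$. By Jensen's inequality, $V\ge pF(J/p)=J^2/(p/c+J)$. ∎

*Proof of Theorem 3.* The first two claims follow from $c<1$ and $\sum_ih_i=K$. Fix $z\in\mathbb C^K$ and set $f_i=\mathbb E[g_i^Hz]$. By (3), $z=\sum_if_ia_i$. By (9), $f_i=\mathbb E[\xi_i^Hz\,J(t_i)]$ and $h_i=\mathbb EJ(t_i)$, where $J$ and $V$ refer to the probability $p_i$. Lemma 1 and the Cauchy–Schwarz inequality give

$$
|f_i|^2\le\mathbb E\big[|\xi_i^Hz|^2V(t_i)\big]\cdot\mathbb E\Big[\frac{p_i}c+\min\{J(t_i),1-p_i\}\Big]
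\le\frac{p_i^+}c\,\mathbb E\big[\rho_i|g_i^Hz|^2\big].
$$

By (4), $z^H\Sigma(p)z\ge c\sum_i|f_i|^2/p_i^+$, where the sum runs over the sampled nodes. Finally, let $\zeta=M(p^+)^{-1}z$. Then

$$
(\zeta^Hz)^2=\Big|\sum_if_i\,\zeta^Ha_i\Big|^2\le\Big(\sum_i\frac{|f_i|^2}{p_i^+}\Big)\zeta^Hz.
$$

Hence $z^H\Sigma(p)z\ge c\,z^HM(p^+)^{-1}z$. ∎

*Proof of Corollary 1.* The design $r=(1-\varepsilon)p$ has the same leverage scores as $p$, and

$$
(1-r_i)\beta^{\ell_i}\ge1-r_i-\lambda\ell_i\ge1-p_i.
$$

Theorem 2(a) gives $\Sigma(p)\preceq\overline\Sigma(r)$, which is the upper bound. Given $t_i$, the variables $w_i$ and $1/(w_i+t_i)$ are negatively correlated. By (9), and by (12) applied to $r$,

$$
h_i\le\mathbb Ew_i\cdot a_i^H(\mathbb E\Psi^{-1})a_i\le\frac{\ell_i}{1-\varepsilon}.
$$

Since $c\le\lambda/2$, we get $p^+\le\frac{1-\varepsilon/2}{1-\varepsilon}\,p$. Theorem 3 gives the lower bound. ∎

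## Appendix D: Proof of Theorem 4

The right inequality in (8) follows by applying Theorem 2(b) to a solution of (6). The left one follows by applying Theorem 3 to every design that is feasible for (7).

*Part (a).* Take $N=K$, $\sigma_i=1$, and $\gamma=K$. The $a_i$ are orthonormal, so $g_i=a_i$ and $\mathrm{MSD}(p)=\sum_i\mathbb E\rho_i\le K$ for every design. Thus $R(\gamma)=0$. On the other hand, $\overline{\mathrm{MSD}}(p)=c\sum_i1/p_i$, so $\overline R(\gamma)=cK$.

*Realizing a subspace on a graph.* Let $P$ be the orthogonal projector onto a real subspace orthogonal to $\mathbf 1$. Its off-diagonal entries have modulus at most $1/2$. Therefore

$$
L=NI-\mathbf 1\mathbf 1^T-P\tag{13}
$$

is the Laplacian of a complete graph with positive weights. Its eigenvalues are $0$ on the constants, $N-1$ on the range of $P$, and $N$ elsewhere. In particular, every real subspace containing $\mathbf 1$ is the span of the lowest frequencies of a connected graph.

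*Part (b): the instance.* Let $m=K-1$ and $\delta,\eta\in(0,1)$. Take *coarse* nodes $0,1,\dots,m$ with $\sigma_i=1$, and *fine* nodes $1',\dots,m'$ with $\sigma_i=\delta$. Using (13), let the bandlimited space be

$$
\mathcal X=\{x:\ x_j=(1-\eta)x_0+\eta x_{j'},\ \ j=1,\dots,m\}.
$$

The target is $\gamma=c(1+2m\delta)$. Let $x^{(j)}\in\mathcal X$ equal $1$ at $j'$, $\eta$ at $j$, and zero elsewhere. We use the variational form of a leverage score,

$$
\omega_ia_i^HM(\omega)^{-1}a_i=\max_{0\ne x\in\mathcal X}\frac{\omega_i|x_i|^2/\sigma_i^2}{\sum_k\omega_k|x_k|^2/\sigma_k^2}.
$$

*The predicted error.* Let $p^\circ$ equal $1$ on the coarse nodes and $\delta$ on the fine nodes. Testing with $x^{(j)}$ gives $\ell_{j'}\ge1/(1+\delta\eta^2)\ge1-\delta$. Since $\sum_i\sigma_i^2a_ia_i^H=I$,

$$
\overline{\mathrm{MSD}}(p^\circ)=c\sum_i\frac{\sigma_i^2\ell_i}{p_i^\circ}=c\Big(K-(1-\delta)\sum_j\ell_{j'}\Big)\le\gamma.
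$$

Thus $\overline R(\gamma)\le K+m\delta$. Next, bound the smallest eigenvalue of $M(p)$ using the signal in $\mathcal X$ that has $x_0=1$ and vanishes on the fine nodes. For every design, this gives

$$
\overline{\mathrm{MSD}}(p)\ge\frac{cK(1-\eta)^2}{p_0+p_1+\dots+p_m}.\tag{14}
$$

*The true error.* By (3), every $x\in\mathcal X$ satisfies $x_k=\sum_i(u_k^Hg_i/\sigma_i)\,x_i$. Taking $x=x^{(j)}$ and $k=j'$ yields $1=Y_{j'}+\eta\,u_{j'}^Hg_j$. Since $\|u_{j'}\|\le1$, we obtain $\|g_j\|\ge(1-Y_{j'})/\eta$.

Let $T$ be the least integer with $\beta^T\le(1-\beta)\delta^2\eta^2/4$. Consider the event that $d_{0,0}=d_{j,0}=1$ and $d_{j',l}=0$ for all $l<T$. On this event, $w_0,w_j\ge1$ and $w_{j'}\le\delta^2\eta^2/4$. Every $x\in\mathcal X$ obeys $\eta^2|x_{j'}|^2\le2(|x_0|^2+|x_j|^2)$, so the variational form gives $Y_{j'}\le2w_{j'}/(\delta^2\eta^2)\le1/2$. From (3) and (4),

$$
\mathrm{MSD}(p)\ge\frac{c}{4\eta^2}\,p_0\,p_j\,(1-p_{j'})^T.\tag{15}
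$$

*The limit.* Put $\eta=e^{-1/\delta}$ and let $\delta\to0$, so that $\gamma\to c$. If $1-p_{j'}\ge\beta^\theta$ for a fixed $\theta\in(0,1)$, the right side of (15) is at least a positive constant times $p_0p_j\delta^{2\theta}\eta^{2\theta-2}$. Hence the MSD diverges along any sequence of designs whose coarse probabilities tend to one and for which $\limsup p_{j'}<1-\beta$ for some $j$.

For solutions $\bar p$ of (6), inequality (14) forces the coarse probabilities to tend to one. Since $\mathbf 1^T\bar p\le K+m\delta$, the fine probabilities tend to zero. Thus $\mathrm{MSD}(\bar p)/\gamma\to\infty$.

Now consider any designs with $\mathrm{MSD}(p)\le\gamma$. By Theorem 3 and (14), $p_i^+\to1$ on the coarse nodes. Since $1-p_i^+\ge(1-c)(1-p_i)$, also $p_i\to1$ there. The MSD cannot diverge along a subsequence, so $\liminf p_{j'}\ge1-\beta$ for every $j$. Consequently $\liminf R(\gamma)\ge K+m(1-\beta)$, whereas $\limsup\overline R(\gamma)\le K$. ∎

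## Appendix E: Proof of Theorem 5

An instance of three-dimensional matching consists of $K$ elements, split into three equal classes, and a list of triples, each with one element from every class. We use the following theorem of Petrank [20]. *For some $\nu>0$, it is NP-hard to distinguish the instances that have a perfect matching from those in which every family of disjoint triples covers at most $(1-\nu)K$ elements.* Encoding disjointness as orthogonality follows [21]; see also [12] for the hardness of batch A-optimal design.

*The reduction.* Consider the weights $\mu_{\mathcal T}\ge0$ on the triples that sum to one at each element. If there are none, there is no perfect matching. Otherwise, maximize each $\mu_{\mathcal T}$ by linear programming and average the solutions. Discard the triples of weight zero, which belong to no perfect matching.

Let $O=I_3-\frac23\mathbf 1\mathbf 1^T$, an orthogonal matrix with entries $1/3$ and $-2/3$. For each remaining triple, create six nodes with $\sigma_i^2=\mu_{\mathcal T}/2$. Their vectors $a_i\in\mathbb R^K$ are the columns of $O$ and of $-O$, placed on the coordinates of the triple in the order of the classes. Then

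$$
\|a_i\|=1,\qquad\sum_i\sigma_i^2a_ia_i^T=I,\qquad\sum_i\sigma_ia_i=0.
$$

By (13), the matrix $U$ with rows $\sigma_ia_i^T$ consists of orthonormal Laplacian eigenvectors of a connected graph. Set $\gamma=K$, which is feasible because $M(\mathbf 1)\succeq I$.

Vectors from distinct intersecting triples have an inner product of the form $\pm O_{kr}O_{kr'}$ or $\pm(1-O_{kr}^2)$, whose modulus is at least $1/9$. Call a set of nodes *separated* if all its pairwise inner products have modulus below $1/9$. A separated set uses disjoint triples and at most three nodes from each.

*Instances with a perfect matching.* Here $K$ of the vectors form an orthonormal basis. Sampling only these nodes, at arbitrarily small positive rates, gives $g_i=a_i$ on them and $\mathrm{MSD}\le K$. Hence $R(\gamma)=0$.

*Instances with no large matching.* Let $\mathrm{MSD}(p)\le K$, and put $\Delta=\mathbf 1^Tp/c$ and $r_i=\|g_i-Y_ia_i\|$. Lemma 1 implies $V\ge J-p/c$. By (9), this gives $\mathbb E\sum_i\rho_iY_i^2\ge K-\Delta$. Since $\mathrm{MSD}(p)=\mathbb E\sum_i\rho_i(Y_i^2+r_i^2)$ and $\sum_iY_i=K$,

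$$
\mathbb E\sum_iY_i(1-\rho_iY_i)\le\Delta,\qquad\mathbb E\sum_i\rho_ir_i^2\le\Delta.\tag{16}
$$

Call node $i$ *good* if $\rho_iY_i\ge0.95$ and $r_i\le0.05$. By (3), at least $K-20\sum_iY_i(1-\rho_iY_i)$ nodes satisfy the first condition. At most $422\sum_i\rho_ir_i^2$ of these violate the second. By (16), some realization has at least $K-442\Delta$ good nodes.

The good nodes are separated. Indeed, $P_{ij}=\sqrt{w_iw_j}\,a_i^T\Psi^{-1}a_j$ defines an orthogonal projector with diagonal entries $Y_i$. For distinct good nodes, $I-P\succeq0$ gives

$$
(a_j^Tg_i)(a_i^Tg_j)=P_{ij}^2\le(1-Y_i)(1-Y_j)\le0.05^2.
$$

We may therefore assume that $|a_j^Tg_i|\le0.05$. Then $Y_i|a_j^Ta_i|\le0.05+r_i\le0.1$, so $|a_j^Ta_i|\le2/19<1/9$.

It follows that $K-442\Delta\le(1-\nu)K$. Hence

$$
R(\gamma)\ge\frac{\nu cK}{442}\ge\frac{\nu(1-\beta)K}{884}.
$$

An approximation with $\kappa=\nu/2000$ distinguishes the two cases. ∎
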